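# Local Convergence and Sharp Rates for a Projection–Regularized Newton Method between the Tangential Cone and the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kaltenbacher's Newton method for nonlinear ill–posed equations $F(a)=y$, in which each linearized equation is regularized by projection in image space. The degree of nonlinearity $(c_1,c_2)$ of $F$ may be any point of the triangle spanned by the tangential cone condition $(1,0)$, its strong form $(1,1)$ and the Lipschitz condition $(0,2)$. We project either onto spectral subspaces of the current derivative or onto fixed spaces, such as finite elements, that satisfy stability and approximation bounds at the solution. Under smallness conditions on the initial error and the nonlinearity, a single a posteriori stopping rule gives the rate $\delta^{s/(1+s)}$ for every order of smoothness $s>0$ with
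$$s(c_1+c_2-1)\ge 1-c_1,\qquad s(2-c_1-c_2)\le c_1 .$$
Examples show that, in the worst case over operators of the given degree, no method can improve either bound. For $c_1=1$ we also obtain local convergence without a source condition, provided the initial error is orthogonal to the nullspace of the derivative.

**Key words.** Nonlinear ill–posed problems, regularization by projection, degree of nonlinearity, stopping rule, optimal convergence rates

**AMS(MOS) Subject Classifications:** 65J15, 65J20, 47J06, 35R30

**Short title:** Sharp rates for a projected Newton method

## 1 Introduction

Recovering the conductivity $a$ in
$$-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1}$$
from an observation of $u$ is a standard instance of an ill–posed equation
$$F(a)=y. \tag{2}$$
Here $F:\mathcal D(F)\subseteq X\to Y$ is a Fréchet differentiable map between real Hilbert spaces. We fix a solution $a^\dagger$ and an initial guess $a_0\ne a^\dagger$, and we are given data with
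$$\|y^\delta-y\|\le\delta. \tag{3}$$
Error bounds require some smoothness of the initial error, classically a source condition
$$a_0-a^\dagger=\big(F'(a^\dagger)^*F'(a^\dagger)\big)^\nu w. \tag{4}$$
For linear problems the best rate that (4) guarantees is $\delta^{2\nu/(2\nu+1)}$, see [2]. For nonlinear problems one must also control the Taylor remainder
$$T(\bar a,a):=F(\bar a)-F(a)-F'(a)(\bar a-a).$$
This is usually done by the Lipschitz condition
$$\|F'(\bar a)-F'(a)\|\le L\|\bar a-a\| \tag{5}$$
or by the tangential cone condition of [3],
$$\|T(\bar a,a)\|\le\eta\|F(\bar a)-F(a)\|. \tag{6}$$

Kaltenbacher [11] proposed to regularize each Newton step by Natterer's dual least squares method [16]. Her main result, [11, Theorem 1], has two parts. Under (6) it treats a frozen iteration, for which an operator $WF'(a^\dagger)$ with $W$ close to the identity must be available. The a posteriori rate in that part needs a lower bound for the discretization error, and it is optimal only if the lower bound matches the upper one. The iteration with updated derivatives is treated under (5), with a priori stopping and with a smoothness hypothesis that involves the iterates and corresponds to $\nu\ge\frac12$.

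We analyse the updated iteration under the condition
$$\|T(\bar a,a)\|\le K\max\big\{\|F(\bar a)-F(a)\|,\ \|F'(a)(\bar a-a)\|\big\}^{c_1}\|\bar a-a\|^{c_2} \tag{7}$$
for all $a,\bar a$ in a closed ball $\mathcal B_R(a^\dagger)\subseteq\mathcal D(F)$. This is a two–point form of the degree of nonlinearity of Hofmann and Scherzer [5]. Throughout the paper the exponents lie in the triangle
$$c_1\le1,\qquad 2c_1+c_2\ge2,\qquad c:=c_1+c_2\le2, \tag{8}$$
so that $c_1,c_2\ge0$ and $c\ge1$. We put
$$s_-:=\frac{1-c_1}{c-1}\quad(s_-:=0\text{ if }c_1=1),\qquad s_+:=\frac{c_1}{2-c}\quad(s_+:=\infty\text{ if }c=2). \tag{9}$$
Then $s_-\le1\le s_+$. Smoothness will be measured by an order $s>0$, which corresponds to $2\nu$ in (4).

| $(c_1,c_2)$ | Condition covered | Range of $s$ |
|---|---|---|
| $(1,0)$ | (6) | $0<s\le1$ |
| $(1,\alpha)$, $0<\alpha<1$ | (6) with $\eta=K\lVert\bar a-a\rVert^\alpha$ | $0<s\le1/(1-\alpha)$ |
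| $(1,1)$ | (6) with $\eta=K\lVert\bar a-a\rVert$ | $s>0$ |
| $(0,2)$ | (5) | $s\ge1$ |

Our convergence results are local. For fixed projection spaces they also need the bounds (15) below, which spectral subspaces satisfy automatically. With these restrictions, Theorem 1 gives the rate $\delta^{s/(1+s)}$ for $s_-\le s\le s_+$. The stopping rule does not involve $s$, $K$, $c_1$ or $c_2$, no lower bound on the discretization error is needed, and nothing is assumed about the iterates. If $a_0-a^\dagger\perp\mathcal N(F'(a^\dagger))$, the theorem also gives convergence when (6) with small $\eta$ is the only nonlinearity condition.

Theorem 2 shows that the range of $s$ is exact for the class (7). Below $s_-$, even exact data may fail to determine $a^\dagger$. Above $s_+$, no method can guarantee more than $\delta^{c_1/(2-c_2)}$, however large $\nu$ is.

We now describe the closest other work. A posteriori choices of the discretization level for the projected nonlinear equation are studied in [12], [14]. Newton methods with spectral regularization are analysed in [1], [9], [10] under (5) or under factorization conditions on $F'$.

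Jin and Tautenhahn [7] prove optimal rates with the discrepancy principle. They use (5) for $\nu\ge\frac12$. For smaller $\nu$ they use range invariance together with a condition that implies degree $(1,1)$. Their filters must have positive residual functions, which excludes projections.

For the iteratively regularized Gauss–Newton method, rates up to $\sqrt\delta$ are known under cone conditions [6], [8], and under conditions of type (7) [13], [15]. The coupling of smoothness and nonlinearity expressed by $s\ge s_-$ already occurs in the last two papers as a sufficient condition. To our knowledge, the analysis of the projection method under (7), the rates beyond $\sqrt\delta$ under (7) with $c<2$, and the sharpness of both thresholds are new.

Section 2 contains the method and its analysis. Section 3 applies it to the one–dimensional version of (1) with linear finite elements, including parameter spaces in which (6) fails. Section 4 gives the lower bounds. The letter $C$ denotes positive constants that may change from line to line and never depend on $n$ or $\delta$.

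## 2 The method. Convergence analysis.

Fix $q\in(0,1)$ and positive numbers $\gamma_n$ with
$$q\gamma_n\le\gamma_{n+1}\le\gamma_n,\qquad\gamma_n\to0. \tag{10}$$
For finite elements, $\gamma_n$ is a power of the mesh size, namely $h_n^{\kappa/2}$ in the notation of [11]. To a bounded operator $B:X\to Y$ we assign nested spaces $Y_n(B)\subseteq Y_{n+1}(B)\subseteq Y$ in one of two ways.

- **(FE)** The $Y_n(B)=Y_n$ are finite–dimensional spaces that do not depend on $B$.
- **(SV)** $Y_n(B)$ is the spectral subspace of $BB^*$ for $[\gamma_n^2,\infty)$. For compact $B$ this is truncation of the singular value expansion.

Let $Q_n^B$ and $P_n^B$ be the orthogonal projections onto $Y_n(B)$ and $B^*Y_n(B)$, and let $S_n^B:=(Q_n^BB)^\dagger Q_n^B$. Then $S_n^BB=P_n^B$, and $I-P_n^B$ projects onto $\mathcal N(Q_n^BB)$. The method of [11] is
$$a_{n+1}:=a_n-S_n^B\big(F^\epsilon(a_n)-y^\delta\big)+(I-P_n^B)(a_0-a_n),\qquad B=F'(a_n). \tag{11}$$
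Here $F^\epsilon(a_n)$ is a numerical approximation of $F(a_n)$. With $r_n:=\|F^\epsilon(a_n)-y^\delta\|$ and some $c_\epsilon\ge0$, we require
$$\epsilon_n:=\|F^\epsilon(a_n)-F(a_n)\|\le c_\epsilon r_n+\delta. \tag{12}$$
For $\delta>0$ we stop at the first index $N\ge0$ with
$$\max\big\{r_{N-1},\ r_N,\ \gamma_N\|a_N-a_{N-1}\|\big\}\le\tau\delta, \tag{13}$$
where quantities with index $-1$ are read as those with index $0$. Rules that test two consecutive residuals, linearized or not, appear in [10], [8]. The third entry in (13) will control the point at which the last derivative was taken.

By (11), the errors $e_n:=a_n-a^\dagger$ satisfy
$$e_{n+1}=S_n^Bd_n+(I-P_n^B)e_0,\qquad d_n:=Be_n-F^\epsilon(a_n)+y^\delta,\qquad B=F'(a_n). \tag{14}$$

Our hypotheses on the spaces and on $e_0$ refer only to $A:=F'(a^\dagger)$. Put $\rho:=\|e_0\|$ and introduce the norms
$$|b|_n:=\|Ab\|+\gamma_n\|b\|,$$
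which are nonincreasing in $n$. In case (FE) let $Z_n:=Y_n$. In case (SV) let $Z_n$ be the spectral subspace of $AA^*$ for $[4\gamma_n^2,\infty)$. Let $Q_n$ and $P_n$ be the orthogonal projections onto $Z_n$ and $A^*Z_n$, and let $S_n:=(Q_nA)^\dagger Q_n$. We assume that, for some $\Lambda\ge3$ and all $n$, $v\in Y$, $b\in X$,
$$\mathcal R(Q_nA)=Z_n,\qquad |S_nv|_n\le\Lambda\|v\|,\qquad|(I-P_n)b|_n\le\Lambda\gamma_n\|b\|,\qquad|b|_0\le\Lambda\gamma_0\|b\|. \tag{15}$$

**Remark 1.** In case (SV), condition (15) always holds with $\Lambda=\max\{3,1+\|A\|/\gamma_0\}$. In case (FE) it follows from the inverse and approximation inequalities
$$\gamma_n\|v\|\le C\|A^*v\|\quad(v\in Y_n),\qquad\|(I-Q_n)A\|\le C\gamma_n. \tag{16}$$
Indeed, the first gives surjectivity and $\|S_n\|\le C/\gamma_n$. The second is then applied to $AS_n=Q_n+(I-Q_n)AS_n$ and to $A(I-P_n)=(I-Q_n)A(I-P_n)$.

The bound for $S_n$ in (15) is what conditions (25) and (29) of [11] provide. The bound for $I-P_n$ is a uniform version of condition (30) there. It is not a hypothesis of the Lipschitz part of [11, Theorem 1], but an estimate of this kind is used in [11] to verify the smoothness hypothesis of that part.

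We say that $e_0$ has *smoothness $s>0$ with constant $E$* if
$$\rho\le E\gamma_0^s,\qquad\|(I-P_n)e_0\|\le E\gamma_n^s\quad(n\ge0), \tag{17}$$
and if, in the case $s=1$, also $e_0=A^*v$ for some $v$ with $\|v\|\le E$.

**Remark 2.** In case (SV), condition (4) gives smoothness $s=2\nu$ with $E=\Lambda^s\|w\|$ for every $\nu>0$. In case (FE) the same holds for $\nu\le\frac12$, because (15) and the interpolation inequality give
$$|\langle e_0,b\rangle|\le\|w\|\,\|Ab\|^s\|b\|^{1-s}\le\|w\|(\Lambda\gamma_n)^s\|b\|\qquad(b\in\mathcal N(P_n)).$$
For larger $\nu$, fixed spaces must have a correspondingly higher approximation order.

Estimates for differences of derivatives are usually imposed as a separate hypothesis, cf. [1] and [7, Assumption 6]. The estimate that we need follows from (7) by comparing three Taylor remainders.

**Lemma 1.** *Let (7) hold, let $0<2t\le R$, and suppose that $\omega:=14K\gamma_n^{c_1-1}(2t)^{c-1}\le1$. Then*
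$$\|T(a,a^\dagger)\|\le\omega|a-a^\dagger|_n\qquad\text{if }\|a-a^\dagger\|\le2t, \tag{18}$$
$$\|(F'(a)-A)b\|\le\omega|b|_n\quad\text{for all }b\in X,\qquad\text{if }|a-a^\dagger|_n\le\gamma_nt. \tag{19}$$

*Proof.* Put $\eta:=\omega/14$. Let $a',a'+b\in\mathcal B_R(a^\dagger)$ with $\|b\|\le2t$, and write $T=T(a'+b,a')$. Let $U$ be the larger and $u$ the smaller of $\|F(a'+b)-F(a')\|$ and $\|F'(a')b\|$. Since $U\le u+\|T\|$, condition (7) gives
$$\|T\|\le\eta\,U^{c_1}(\gamma_n\|b\|)^{1-c_1}\le\eta\big(u+\|T\|+\gamma_n\|b\|\big).$$
Hence
$$\|T(a'+b,a')\|\le2\eta\,(u+\gamma_n\|b\|). \tag{20}$$
Taking $a'=a^\dagger$ proves (18), even with $2\eta$ in place of $\omega$.

For (19) we may assume $|b|_n=\gamma_nt$. Then $\|b\|\le t$ and $\|a+b-a^\dagger\|\le2t$. We use the identity
$$(F'(a)-A)b=T(a+b,a^\dagger)-T(a,a^\dagger)-T(a+b,a).$$
The first two remainders have norms at most $4\eta|b|_n$ and $2\eta|b|_n$. Their difference is $F(a+b)-F(a)-Ab$, so
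$$\|F(a+b)-F(a)\|+\gamma_n\|b\|\le(1+6\eta)|b|_n\le4|b|_n.$$
By (20), the third remainder has norm at most $8\eta|b|_n$. Adding the three bounds gives (19). □

The next lemma transfers (15) from $A$ to nearby operators. The factor $\omega$ in its second estimate is what makes rates beyond $\sqrt\delta$ possible. In case (SV) the argument is a relative version of the $\sin\Theta$ estimates for singular subspaces, cf. [17].

**Lemma 2.** *Let (15) hold, and let $\|(B-A)b\|\le\omega|b|_n$ for all $b\in X$, where $2\Lambda\omega\le1$. Then $\mathcal R(Q_n^BB)=Y_n(B)$ and*
$$|S_n^Bv|_n\le6\Lambda^2\|v\|,\qquad|(I-P_n^B)e_0|_n\le2\Lambda\gamma_n\Big(\|(I-P_n)e_0\|+4\Lambda\omega\gamma_n\|S_n^*e_0\|\Big). \tag{21}$$

*Proof.* We drop the index $n$ and put $H:=I-P^B$. Since $SA=P$, we have $e_0=(I-P)e_0+A^*S^*e_0$ with $S^*e_0\in Z$. The second estimate in (21) therefore follows from
$$|Hb|\le2\Lambda\gamma\|b\|\quad(b\in X),\qquad\|HA^*\lambda\|\le4\Lambda\omega\gamma\|\lambda\|\quad(\lambda\in Z), \tag{22}$$
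where the first inequality is used with $b=He_0$. We prove (22) and the remaining assertions in each of the two cases.

*Case (FE).* If $QBb=0$, then $b=SQ(A-B)b+(I-P)b$. Thus $|b|\le\Lambda\omega|b|+\Lambda\gamma\|b\|$, which gives the first inequality in (22). For $\lambda\in Z$ we have $HB^*\lambda=0$, and so
$$\|HA^*\lambda\|\le\|(A-B)H\|\,\|\lambda\|\le2\Lambda\omega\gamma\|\lambda\|.$$

On $Z$, the operator $QBS=I+Q(B-A)S$ has an inverse of norm at most $2$. Hence $b:=S(QBS)^{-1}Qv$ solves $QBb=Qv$ and satisfies $|b|\le2\Lambda\|v\|$. This proves surjectivity. Since $S^Bv=b-Hb$, it also gives $|S^Bv|\le(1+2\Lambda)|b|\le6\Lambda^2\|v\|$.

*Case (SV).* The spectral theorem gives surjectivity and the bounds $\|BS^B\|\le1$, $\|S^B\|\le1/\gamma$, $\|BH\|\le\gamma$. Since $\omega\le\frac12$, we have $|b|\le2(\|Bb\|+\gamma\|b\|)$. Hence $|S^Bv|\le4\|v\|$ and $|Hb|\le4\gamma\|b\|$.

It remains to prove the second inequality in (22). Put $\tilde H:=I-Q^B$, so that $\tilde HB=BH$, and let $\xi:=\|HP\|$ and $\zeta:=\|\tilde HQ\|$. For $\lambda\in Z$,
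$$\|HA^*\lambda\|=\|H(A-B)^*\lambda+(BH)^*\tilde H\lambda\|\le(4\omega+\zeta)\gamma\|\lambda\|.$$
Every $u\in\mathcal R(P)$ equals $A^*\lambda$ with $\lambda\in Z$ and $\|\lambda\|\le\|u\|/(2\gamma)$. Therefore $\xi\le2\omega+\zeta/2$.

Conversely, every $\lambda\in Z$ equals $Au$ with $u\in\mathcal R(P)$ and $\|u\|\le\|\lambda\|/(2\gamma)$. From $\tilde H\lambda=\tilde H(A-B)u+BHu$ we get $\zeta\le\frac32\omega+\xi/2$. The two inequalities give $\zeta\le4\omega$, and hence $\|HA^*\lambda\|\le8\omega\gamma\|\lambda\|$. □

We also need the size of the elements $S_n^*e_0$ in (21).

**Lemma 3.** *Let (15) hold, let $e_0$ have smoothness $s$ with constant $E$, and put $g(t):=\min\{\rho,Et^s\}/t$. Then*
$$\|S_n^*e_0\|\le C_s\max_{t\ge\gamma_n}g(t),$$
*where $C_s\ge1$ depends only on $\Lambda$, $q$ and $s$.*

*Proof.* Put $\lambda_n:=S_n^*e_0\in Z_n$. By (15), $\|\lambda_n\|\le\Lambda\rho/\gamma_n$. If $s=1$, then also $\|\lambda_n\|=\|(AS_n)^*v\|\le\Lambda E$, and the assertion follows.

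Let $s\ne1$. From $Q_nAS_n=Q_n$ we get $\lambda=S_n^*A^*\lambda$ for $\lambda\in Z_n$, and hence $\gamma_n\|\lambda\|\le\Lambda\|A^*\lambda\|$. Since $A^*\lambda_n=P_ne_0$ and the spaces are nested,
$$\|\lambda_k-\lambda_j\|\le\frac{\Lambda}{\gamma_k}\|(P_k-P_j)e_0\|\le\Lambda\frac{\gamma_j}{\gamma_k}\,g(\gamma_j)\qquad(j\le k).$$
Set $n_0:=n$. As long as $n_i>0$, let $n_{i+1}$ be the largest index with $\gamma_{n_{i+1}}\ge2\gamma_{n_i}$, or $0$ if there is none. By (10), $\gamma_{n_{i+1}}\le2\gamma_{n_i}/q$. Therefore
$$\|\lambda_n\|\le\Lambda g(\gamma_0)+\frac{2\Lambda}{q}\sum_{i\ge1}g(\gamma_{n_i}).$$
If $t_*$ is the maximum point of $g$ on $[\gamma_n,\infty)$, then on that interval
$$g(t)\le g(t_*)\min\{t/t_*,\,t_*/t\}^{\min\{1,|s-1|\}}.$$
The numbers $\gamma_{n_i}$ at least double in every step except possibly the last. So the sum is bounded by two geometric series and one further term. □

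We can now state the main result.

**Theorem 1.** *Let (7), (8), (10) and (15) hold. Let $a_n$ be defined by (11) and (12), with spaces of type (FE) or (SV), and let $N$ be chosen by (13) with $\tau\ge90\Lambda^2$. There are constants $\vartheta>0$ and $C$, depending only on $\Lambda$, $q$, $\tau$ and, in part 1, on $s$, such that the following holds whenever $c_\epsilon\le\vartheta$ and $\rho\le\vartheta R$.*

1. *Let $e_0$ have smoothness $s>0$ with constant $E$, where $s_-\le s\le s_+$, and let*
$$K\rho^{\,c-1}(E/\rho)^{(1-c_1)/s}\le\vartheta. \tag{23}$$
*Then*
$$\|a_n-a^\dagger\|\le CE\gamma_n^s\quad(\delta=0),\qquad\|a_N-a^\dagger\|\le CE^{\frac1{1+s}}\delta^{\frac s{1+s}}\quad(\delta>0). \tag{24}$$

2. *Let $c_1=1$ and $K\rho^{c_2}\le\vartheta$. Then, without any smoothness assumption,*
$$\begin{aligned}\|a_n-a^\dagger\|&\le C\inf_{v\in Y}\big\{\|e_0-A^*v\|+\gamma_n\|v\|\big\}&&(\delta=0),\\ \|a_N-a^\dagger\|&\le C\inf_{v\in Y}\big\{\|e_0-A^*v\|+\sqrt{\delta\|v\|}\big\}&&(\delta>0).\end{aligned} \tag{25}$$
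*In particular, if $e_0\in\mathcal N(A)^\perp$, then $a_n\to a^\dagger$ for exact data, and $a_N\to a^\dagger$ as $\delta\to0$.*

*In both parts the iterates stay in $\mathcal B_R(a^\dagger)$, and $N\le n+2$ for every $n$ with $\Lambda\rho\gamma_n\le\delta$. Thus $N=O(|\log\delta|)$ if $\gamma_n$ decreases geometrically.*

*Proof.* **Step 1: comparison sequences.** In each part we construct a positive nonincreasing sequence $\varphi_n$, numbers $\ell_n$, and $p\in(0,1)$ such that, with $\psi_n:=\gamma_n\varphi_n$,
$$\rho\le\varphi_0\le\Lambda\rho,\qquad\psi_{n+1}\ge p\psi_n,\qquad\|(I-P_n)e_0\|\le\varphi_n,\qquad\max\{\|S_n^*e_0\|,\ \varphi_n/\gamma_n\}\le\ell_n, \tag{26}$$
$$K\gamma_n^{c_1}\varphi_n^{c-2}\ell_n\le C\vartheta. \tag{27}$$

In part 1 take
$$\varphi_n:=\min\{\rho,E\gamma_n^s\},\qquad\ell_n:=C_s\max_{t\ge\gamma_n}g(t),\qquad p:=q^{1+s}.$$
Then (26) follows from (17) and Lemma 3. Put $\gamma_*:=(\rho/E)^{1/s}$ and $t_n:=\gamma_n/\gamma_*$. The left side of (23) equals $\Theta:=K\rho^{c-1}\gamma_*^{c_1-1}$. The maximum in $\ell_n$ is attained at $\gamma_*$ if $s>1$ and $t_n<1$, and at $\gamma_n$ otherwise. Hence
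$$K\gamma_n^{c_1}\varphi_n^{c-2}\ell_n=C_s\Theta\cdot\begin{cases}t_n^{\,c_1-1},&t_n\ge1,\\ t_n^{\,s(c-1)-(1-c_1)},&t_n<1,\ s\le1,\\ t_n^{\,c_1-s(2-c)},&t_n<1,\ s>1.\end{cases}$$
The three powers are at most $1$ because $c_1\le1$, $s\ge s_-$ and $s\le s_+$, respectively. This proves (27).

In part 2 we use approximate source conditions, as in [4]. Let
$$\mathcal K(t):=\inf_{v\in Y}\{\|e_0-A^*v\|+t\|v\|\},\qquad\varphi_n:=\Lambda\mathcal K(\gamma_n),\qquad\ell_n:=\varphi_n/\gamma_n,\qquad p:=q^2.$$
The function $\mathcal K$ is nondecreasing and bounded by $\rho$, and $\mathcal K(qt)\ge q\mathcal K(t)$. Writing $e_0=(e_0-A^*v)+A^*v$ and using (15), we find that $\rho\le\varphi_0$, and that both $\|(I-P_n)e_0\|$ and $\gamma_n\|S_n^*e_0\|$ are at most $\varphi_n$. This gives (26). The left side of (27) is $K\varphi_n^{c_2}\le\Lambda\vartheta$.

From now on the two parts are treated together. Put
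$$\Gamma:=6\Lambda^2,\qquad M:=6\Gamma\tau p^{-3},\qquad M':=3M/p,\qquad\omega_j:=14K\gamma_j^{c_1-1}(2M'\varphi_j)^{c-1}.$$
By (26) and (27), we can fix $\vartheta$ so small that, for all $j$,
$$\omega_j\le\frac{\omega_j\gamma_j\ell_j}{\varphi_j}\le\frac1{2M'},\qquad c_\epsilon\le\frac1{2M'},\qquad2M'\varphi_0\le R. \tag{28}$$
Lemma 1 with $t=M'\varphi_j$ and Lemma 2 then give two facts on every level $j$.

**(I)** If $\|a-a^\dagger\|\le M'\varphi_j$, then $\|F(a)-y-A(a-a^\dagger)\|\le\omega_j|a-a^\dagger|_j$.

**(II)** If $|a-a^\dagger|_j\le M'\psi_j$ and $B=F'(a)$, then for all $b\in X$ and $v\in Y$,
$$\|(B-A)b\|\le\omega_j|b|_j,\qquad|S_j^Bv+(I-P_j^B)e_0|_j\le\Gamma(\|v\|+\psi_j).$$

**Step 2: the iteration and its termination.** Suppose that $|e_n|_n\le M\psi_n$. By (I) and (12),
$$r_n\le(1+\omega_n)|e_n|_n+c_\epsilon r_n+2\delta,$$
and therefore
$$r_n\le2|e_n|_n+3\delta,\qquad\epsilon_n\le2c_\epsilon|e_n|_n+2\delta. \tag{29}$$
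By (I), (II) and (28),
$$\|d_n\|\le2\omega_n|e_n|_n+\epsilon_n+\delta\le2\psi_n+3\delta.$$
Now (14) and (II) give
$$|e_{n+1}|_{n+1}\le|e_{n+1}|_n\le3\Gamma(\psi_n+\delta). \tag{30}$$
Note also that $|e_0|_0\le\Lambda\psi_0$ by (15).

If $\delta=0$, induction gives $|e_n|_n\le M\psi_n$, and hence $\|e_n\|\le M\varphi_n\le R$, for all $n$. This proves the assertions for exact data.

Let $\delta>0$, and let $m$ be the first index with $\psi_m\le\delta$. We shall prove
$$N\le m+2,\qquad\|e_N\|\le M\varphi_m. \tag{31}$$
If $m=0$, then $r_0\le(2\Lambda+3)\delta\le\tau\delta$ by (29). So $N=0$, and (31) holds.

If $m\ge1$, then $\delta<\psi_{m-1}\le p^{-2}\psi_n$ for all $n\le m+1$. Induction with (30) gives
$$|e_n|_n\le M\psi_n\qquad\text{for }n\le\min\{N,m+2\}. \tag{32}$$
In particular, these iterates lie in $\mathcal B_R(a^\dagger)$.

Suppose that the iteration reaches the index $m+2$. By (30), both $|e_{m+1}|_{m+1}$ and $|e_{m+2}|_{m+2}$ are at most $6\Gamma\delta$. By (29), all three entries of (13) at that index are then at most $15\Gamma\delta\le\tau\delta$. Hence $N\le m+2$. If $N\ge m$, the error bound in (31) follows from (32).

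**Step 3: early stopping.** Let $N<m$. We keep the last two iterates fixed and pass to finer levels in the analysis. We show by induction on $j$ that
$$|e_N|_j\le M\psi_j\qquad(N\le j\le m). \tag{33}$$
For $j=N$ this is (32). Let $N<j\le m$, assume (33) for $j-1$, and put $\theta:=\tau/p$. Then
$$\tau\delta<\tau\psi_{j-1}\le\theta\psi_j,\qquad|e_N|_j\le(M/p)\psi_j.$$
From (12) and (13) we get, for $i\in\{N-1,N\}$,
$$\|F(a_i)-y\|\le r_i+\epsilon_i+\delta\le2\tau\delta\le2\theta\psi_j.$$
Since $\gamma_j\le\gamma_N$, the third entry of (13) gives $\gamma_j\|e_{N-1}\|\le(M/p+\theta)\psi_j$. Thus (I) applies to $a_{N-1}$ on level $j$, and
$$|e_{N-1}|_j\le2\theta\psi_j+\tfrac12|e_{N-1}|_j+(M/p+\theta)\psi_j.$$
It follows that $|e_{N-1}|_j\le(6\theta+2M/p)\psi_j\le M'\psi_j$. So (II) applies on level $j$ to $B:=F'(a_{N-1})$.

If $N\ge1$, then (14) shows that $e_N-e_0\in B^*Y_{N-1}(B)\subseteq B^*Y_j(B)$. If $N=0$, this difference vanishes. In either case
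$$e_N=S_j^BBe_N+(I-P_j^B)e_0.$$
By (I), (II) and (28),
$$\|Be_N\|\le\|F(a_N)-y\|+2\omega_j|e_N|_j\le(2\theta+1)\psi_j.$$
Hence $|e_N|_j\le\Gamma(2\theta+2)\psi_j\le M\psi_j$. This proves (33), and the case $j=m$ gives (31).

**Step 4: the rates.** In part 1 we have $\varphi_m^{1+s}\le E\gamma_m^s\varphi_m^s\le E\delta^s$, so (31) gives (24).

In part 2 we have $\varphi_m\le\Lambda\mathcal K(t)$ for $t\ge\gamma_m$, and $\varphi_m\le\delta/t$ for $t\le\gamma_m$. For $v\ne0$, the choice $t=\sqrt{\delta/\|v\|}$ gives the bound in (25). For $v=0$ we use $\varphi_m\le\Lambda\rho$. The convergence statement follows from $\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$.

Finally, $\psi_n\le\Lambda\rho\gamma_n$, so (31) also gives the stated bound for $N$. □

For $c_1=1$, condition (23) does not involve $E$. For $c_1<1$ and $s>s_-$, it holds for any fixed $E$ once $\rho$ is small enough. At $s=s_->0$ it becomes $KE^{c-1}\le\vartheta$. If one takes $c_\epsilon=0$, no parameter of the algorithm depends on the smoothness or on the degree of nonlinearity.

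**Remark 3.** The proof also covers the frozen iteration of [11] in case (FE). Let (6) hold, replace each $F'(a_n)$ by $\tilde A=WF'(a^\dagger)$, and assume (15) and (17) with $A:=\tilde A$. Then (I) holds with $\omega_j=O(\eta+\|I-W\|)$, and (II) with $B=\tilde A$ follows directly from (15) and (17). The numbers $\ell_n$ are not needed.

If $\eta$, $\|I-W\|$, $c_\epsilon$ and $\rho/R$ are small enough, depending on $s$, Steps 2–4 give (24) for any $s>0$. So under (15) the lower bound on the discretization error is unnecessary here too. There is no upper limit on $s$ because smoothness is now measured by the known operator $\tilde A$.

## 3 A model problem

As in [11], we consider (1) in one space dimension:
$$-(au')'=0\ \text{ in }(0,1),\qquad u(0)=0,\quad u(1)=1.$$
We allow parameter spaces weaker than $H^1$ and do not prescribe boundary values of $a$.

Let $\mathcal H^t$ be the Hilbert scale with norms $\|b\|_t^2=\sum_{j\ge0}(1+j^2)^tb_j^2$, where $b_j$ are the coefficients of $b$ in the orthonormal cosine basis of $L^2(0,1)$. For $0\le t\le1$ this is the Sobolev space $H^t(0,1)$. Fix $\alpha\in(\frac12,1]$ and put
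$$X:=\mathcal H^\alpha,\qquad Y:=L^2(0,1),\qquad\mathcal D(F):=\{a\in X:\min a>0\},\qquad F(a):=u.$$

**Lemma 4.** *On a sufficiently small ball around any $a^\dagger\in\mathcal D(F)$, condition (7) holds with*
$$c_1=\frac{2\alpha}{1+\alpha},\qquad c_2=\frac2{1+\alpha}.$$
*If $\alpha<1$, then (6) fails, for every $\eta$, on every ball around $a\equiv1$.*

*Proof.* This is proved in the Appendix.

Thus $s_-=(1-\alpha)/(1+\alpha)$ and $s_+=\infty$. Let $Y_n$ be spanned by the interior hat functions on the uniform grid of size $h_n=2^{-n-1}$, and put $\gamma_n:=h_n^{1+\alpha}$. The data do not change when $a$ is multiplied by a positive constant. We fix this scaling by requiring $\langle e_0,a^\dagger\rangle_X=0$.

**Lemma 5.** *These spaces satisfy (16). If $\langle e_0,a^\dagger\rangle_X=0$ and $e_0\in\mathcal H^\mu$ with $\alpha<\mu<3\alpha$, then $e_0$ has smoothness $s=(\mu-\alpha)/(1+\alpha)$ with constant $E=C\|e_0\|_\mu$.*

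*Proof.* This is also proved in the Appendix.

The condition $s\ge s_-$ now reads $\mu\ge1$. In that case the left side of (23) is at most $C\|e_0\|_\mu$, and Theorem 1 gives the following result.

**Corollary 1.** *Let $a^\dagger\in\mathcal D(F)$, $\langle e_0,a^\dagger\rangle_X=0$, $\mu\ge1$ and $\alpha<\mu<3\alpha$. Let $\tau$ be sufficiently large, and then let $c_\epsilon$ and $\|e_0\|_\mu$ be sufficiently small. The method (11)–(13) with linear finite elements satisfies*
$$\|a_n-a^\dagger\|_\alpha=O(h_n^{\mu-\alpha})\quad(\delta=0),\qquad\|a_N-a^\dagger\|_\alpha=O\big(\delta^{\frac{\mu-\alpha}{1+\mu}}\big),\qquad N=O(|\log\delta|).$$

For $\alpha<1$ neither part of [11, Theorem 1] covers this corollary. The first needs (6), and the second needs $s\ge1$, whereas here $s<1$.

## 4 Lower bounds

In this section $a_0=0$. A *method* is any map from $Y$ to $X$; it may depend on $F$, $\delta$ and $\nu$. Linear operators satisfy (7), so the exponent in (24) cannot be improved for $s_-\le s\le s_+$. The next theorem describes what happens outside this range.

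**Theorem 2.** *Let $(c_1,c_2)$ satisfy (8).*

1. *Let $c_1<1$. There are a differentiable $F$, satisfying (7) on all of $X$ with $K=2$, and points $0\ne a^{(k)}\to0$ with $F(a^{(k)})=F(-a^{(k)})$. Both points $\pm a^{(k)}$ are minimum norm solutions for these data. For every $\nu>0$, both satisfy (4) with $\|w\|=\pi2^{-k(s_--2\nu)}$.*

2. *Let $c<2$, and let $K,\rho_0>0$ be arbitrary. There are an injective $F\in C^1$, satisfying (7) on all of $X$, and a constant $C$ with the following property. For every sufficiently small $\delta$ and every method $\Phi$, there are $a^\dagger$ and $y^\delta$ with $\|y^\delta-F(a^\dagger)\|\le\delta$ such that (4) holds for every $\nu>0$ with $\|w\|\le2\rho_0$, and*
$$\|\Phi(y^\delta)-a^\dagger\|\ge C^{-1}\delta^{\frac{s_+}{1+s_+}}=C^{-1}\delta^{\frac{c_1}{2-c_2}}.$$

*Proof.* Let $X=\ell^2$ with unit vectors $u_0,u_1,\dots$. Put $\sigma_k:=2^{-k}$ and $Du_k:=\sigma_ku_k$.

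**Part 1.** Let $Y$ be the complex space $\ell^2$, regarded as a real Hilbert space. With $t_k:=\sigma_k^{s_-}$, define
$$F(a):=\Big(\sigma_kt_k\exp\big(i\langle a,u_k\rangle/t_k\big)\Big)_{k\ge0}.$$
The componentwise derivative satisfies $F'(a)^*F'(a)=D^2$ for all $a$. We have $|e^{i\xi}-1-i\xi|\le2|\xi|^c$ for real $\xi$, and $\sigma_kt_k^{1-c}=\sigma_k^{c_1}$. Hence
$$\|T(a+b,a)\|^2\le4\sum_k|\sigma_kb_k|^{2c_1}|b_k|^{2c_2}\le4\|Db\|^{2c_1}\|b\|^{2c_2}.$$
The last step uses $|b_k|^{2(c-1)}\le\|b\|^{2(c-1)}$ and Hölder's inequality. This proves (7), and also Fréchet differentiability, because $c>1$.

Put $a^{(k)}:=\pi t_ku_k$. The solutions of $F(a)=F(a^{(k)})$ are the elements of $X$ whose $k$-th coordinate lies in $\pi t_k+2\pi t_k\mathbb Z$ and whose $j$-th coordinate lies in $2\pi t_j\mathbb Z$ for all $j\ne k$. Those of least norm are $\pm a^{(k)}$. They satisfy (4) with $\|w\|=\pi t_k\sigma_k^{-2\nu}$.

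**Part 2.** Let $Y=X$. We perturb $D$ near a sequence of points so that each of them becomes a leading singular vector of its own derivative. For $\kappa\in(0,1]$ and $k\ge1$ put
$$\beta_k:=\kappa\sigma_k^{s_+},\qquad a^{(k)}:=\rho_0(u_0+\beta_ku_k),\qquad a^{(\infty)}:=\rho_0u_0,\qquad J_kb:=b_ku_0-b_0u_k.$$
Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{u_0,\dots,u_k\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\frac1{16},\infty)$. The map $G(b):=\chi(\|b\|^2)b$ has first and second derivatives bounded by a constant $C_G$. Define
$$F(a):=Da+\sum_{k\ge1}G_k(a),\qquad G_k(a):=\rho_0\beta_k^2\,DJ_k\,G\Big(\frac{\Pi_k(a-a^{(k)})}{\rho_0\beta_k}\Big).$$
Then
$$\|G_k'(a)b\|\le C_G\beta_k\|\Pi_kb\|,\qquad\|G_k''(a)(b,b)\|\le C_G\rho_0^{-1}\|\Pi_kb\|^2. \tag{34}$$
The series and its derivative converge uniformly, so $F\in C^1$.

The map $G_k$ vanishes outside the closed set $U_k:=\{a:\|\Pi_k(a-a^{(k)})\|\le\rho_0\beta_k/4\}$. For $1\le j<k$, the $j$-th coordinate is at least $3\rho_0\beta_j/4$ on $U_j$ and at most $\rho_0\beta_j/4$ on $U_k$. So the sets $U_k$ are disjoint. None of them contains $a^{(\infty)}$.

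Since $\|\Pi_kb\|\le\|Db\|/\sigma_k$ and $s_+\ge1$, it follows that $\|(F'(a)-D)b\|\le C_G\kappa\|Db\|$. For $C_G\kappa\le\frac12$ we obtain
$$\|F'(a)b\|\ge\tfrac12\|Db\|,\qquad\|F(a+b)-F(a)\|\ge\tfrac12\|Db\|.$$
In particular, $F$ is injective.

By (34), the Taylor remainder of $G_k$ for an increment $b$ has norm at most
$$2C_G\min\big\{\beta_k\|\Pi_kb\|,\ \rho_0^{-1}\|\Pi_kb\|^2\big\}\le2C_G\beta_k^{2-c}\rho_0^{1-c}\|\Pi_kb\|^c\le2C_G\kappa^{2-c}\rho_0^{1-c}\|Db\|^{c_1}\|b\|^{c_2},$$
where we used $s_+(2-c)=c_1$. This remainder vanishes unless $a$ or $a+b$ lies in $U_k$, so at most two indices $k$ contribute. Hence (7) holds with the constant $8C_G\kappa^{2-c}\rho_0^{1-c}$, which is at most $K$ for small $\kappa$.

Next, $F(a^{(k)})=Da^{(k)}$ and $F'(a^{(k)})=D(I+\beta_kJ_k)$. Since $J_k^*=-J_k$,
$$F'(a^{(k)})a^{(k)}=\rho_0(1+\beta_k^2)u_0,\qquad F'(a^{(k)})^*u_0=a^{(k)}/\rho_0.$$
So $a^{(k)}$ is an eigenvector of $F'(a^{(k)})^*F'(a^{(k)})$ with eigenvalue $1+\beta_k^2$. It therefore satisfies (4) for every $\nu$, with $\|w\|\le\|a^{(k)}\|\le2\rho_0$. The same is true of $a^{(\infty)}$, where the derivative is $D$.

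Finally,
$$\|a^{(k)}-a^{(\infty)}\|=\rho_0\kappa\sigma_k^{s_+},\qquad\|F(a^{(k)})-F(a^{(\infty)})\|=\rho_0\kappa\sigma_k^{1+s_+}.$$
Take the smallest $k$ for which the second quantity is at most $2\delta$, and let $y^\delta$ be the midpoint of the two exact data. For small $\delta$, minimality gives $\sigma_k^{1+s_+}\ge\delta/C$. Both points are compatible with $y^\delta$, and $\Phi(y^\delta)$ has distance at least $\rho_0\kappa\sigma_k^{s_+}/2$ from one of them. □

By part 1, for $2\nu<s_-$ no method converges to every solution satisfying (4), however small the bound on $\|w\|$ is. In the same example the left side of (23), with $E=\|w\|$, equals $2\pi^{c-1}$ for all $k$ and $s$. So for $c_1<1$ the smallness of this quantity cannot be dispensed with.

For $2\nu>s_+$, condition (4) implies the same condition with exponent $s_+/2$. Theorem 1 with the choice (SV) then attains the lower bound of part 2. Hence, for $2\nu\ge s_-$ and under the smallness conditions of Theorem 1, the best worst–case rate in the class (7) is exactly $\delta^{s/(1+s)}$ with $s=\min\{2\nu,s_+\}$.

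## 5 Conclusions and Remarks

The two thresholds have different causes, and both can be read off from (27). The condition $s\ge s_-$ keeps the Taylor remainder small compared with the stability constant of the current level. The condition $s\le s_+$ keeps the error caused by the movement of the spaces $F'(a_n)^*Y_n$ below the approximation error. Theorem 2 shows that both limits belong to the problem class and not just to the iteration (11).

We have not optimized the constants. In particular, the bound on $\tau$ is large, whereas [7] admits every $\tau>1$ for its filters. Degrees with $2c_1+c_2<2$ are not covered. We have verified (15) for finite elements only in the one–dimensional model problem. For other problems it has to be checked separately, unless spectral subspaces are used.

## Appendix

We use the following standard facts for $\frac12<\alpha\le1$. The space $\mathcal H^\alpha$ is an algebra embedded in $C[0,1]$, and inversion is smooth on its positive elements. By interpolation and duality, multiplication by an element of $\mathcal H^\alpha$ is bounded on $\mathcal H^t$ for $|t|\le\alpha$. For $z\in H_0^1(0,1)$, integration by parts gives $\|z'\|_{-1}\le C\|z\|_0$. Hence
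$$\|z'\|_{\alpha-\theta(1+\alpha)}\le C\|z\|_0^\theta\|z'\|_\alpha^{1-\theta}\qquad(0\le\theta\le1). \tag{35}$$

The state $u=F(a)$ satisfies $u'=f/a$ with $f:=(\int_0^1a^{-1})^{-1}$. Differentiation shows that $z=F'(a)b$ lies in $H_0^1(0,1)$ and is determined by
$$b=\beta a-\frac{a^2z'}{f},\qquad\beta:=f\int_0^1\frac b{a^2}. \tag{36}$$

*Proof (Lemma 4).* Let $a$ and $\bar a=a+b$ lie in a small ball around $a^\dagger$. Put $d:=F(\bar a)-F(a)$, $z:=F'(a)b$ and $T:=d-z$. On this ball the map $a\mapsto u'\in\mathcal H^\alpha$ has a bounded derivative, so
$$\|d'\|_\alpha+\|z'\|_\alpha+|\beta|\le C\|b\|_\alpha.$$
The functions $ad'+bu'+bd'$ and $az'+bu'$ are constant, and hence so is $aT'+bd'$. Inserting (36) gives
$$(T+\beta d)'=\frac{k_0}{a}+\frac{az'd'}{f}$$
with a constant $k_0$. The left side has mean zero, so $\|k_0/a\|_{L^1}\le\|az'd'/f\|_{L^1}$.

Let $U:=\max\{\|d\|_0,\|z\|_0\}$. By (35) with $\theta=\alpha/(1+\alpha)$,
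$$\|T\|_0\le C\|z'\|_0\|d'\|_0+|\beta|\,\|d\|_0\le CU^{\frac{2\alpha}{1+\alpha}}\|b\|_\alpha^{\frac2{1+\alpha}}+CU\|b\|_\alpha.$$
Since $U\le C\|b\|_\alpha$, the last term is bounded by a multiple of the preceding one. This proves (7).

Now let $\alpha<1$ and $a\equiv1$. For large integers $j$ define $\bar a$ by
$$1/\bar a(x)=1+\varepsilon x\cos(2\pi jx),\qquad\varepsilon:=j^{-(1+\alpha)/2}.$$
Then $\|b\|_\alpha=O(\varepsilon j^\alpha)\to0$. Moreover $d'=\varepsilon x\cos(2\pi jx)$, so $\|d\|_0=O(\varepsilon/j)$. Expanding $b$ to second order in $\varepsilon$ gives
$$z(x)=x\int_0^1b-\int_0^xb=\frac{\varepsilon^2}6(x-x^3)+O(\varepsilon/j+\varepsilon^3).$$
Since $\varepsilon j\to\infty$, we get $\|T\|_0/\|d\|_0\to\infty$. □

*Proof (Lemma 5).* We use (36) with $a=a^\dagger$. Let $I_n$ denote nodal interpolation. The map $z'\mapsto z-I_nz$ into $L^2$ has norm $O(h_n)$ on $\mathcal H^0$ and $O(h_n^2)$ on $\mathcal H^1$. By interpolation, for $z=Ab$,
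$$\|(I-Q_n)Ab\|_0\le Ch_n^{1+\alpha}\|z'\|_\alpha\le C\gamma_n\|b\|_\alpha.$$
This is the second inequality in (16).

For the first, let $v\in Y_n$ and put $z(x):=v(x)\sin^2(\pi x/h_n)$, which lies in $H^2\cap H_0^1$. Scaling on each element gives
$$\|v\|_0^2\le C\langle v,z\rangle_Y,\qquad\|z'\|_0\le Ch_n^{-1}\|v\|_0,\qquad\|z'\|_1\le Ch_n^{-2}\|v\|_0.$$
By (36), the function $b:=-a^2z'/f$ satisfies $Ab=z$. By interpolation, $\|b\|_\alpha\le C\gamma_n^{-1}\|v\|_0$. Therefore
$$\|v\|_0^2\le C\langle A^*v,b\rangle_X\le C\gamma_n^{-1}\|A^*v\|_\alpha\|v\|_0.$$
This proves (16), and with it (15).

Finally, let $b\in\mathcal N(P_n)$ and $z=Ab$, so that $\|z\|_0\le\Lambda\gamma_n\|b\|_\alpha$. We use (36), the orthogonality of $e_0$ and $a^\dagger$, and the bound $|2\alpha-\mu|<\alpha$. Together with (35) for $\theta=s$, they give
$$|\langle e_0,b\rangle_X|=\frac1f|\langle e_0,a^2z'\rangle_X|\le C\|e_0\|_\mu\|z'\|_{2\alpha-\mu}\le C\|e_0\|_\mu\gamma_n^s\|b\|_\alpha.$$
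Hence $\|(I-P_n)e_0\|_\alpha\le C\|e_0\|_\mu\gamma_n^s$. Since $\rho\le\|e_0\|_\mu$ and $s<1$, this is the asserted smoothness. □
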